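# Optimal Oracle Complexity of Min-Max Problems with Biased Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for min-max problems and monotone equations are often run with gradients whose bias is proportional to their size. The available guarantees require the relative error $\alpha$ to vanish polynomially with the condition number $\kappa$. This paper determines the oracle complexity for every $\alpha\in(0,1)$. For strongly monotone Lipschitz operators, reducing the distance to the solution by a small factor $\varepsilon\le1/\kappa$ takes
$$\Theta\big(\kappa^{\pi/(2\arccos\alpha)}\log(1/\varepsilon)\big)$$
queries. The upper bound is attained by a deterministic single-loop method that combines past gradients through a fractional integral. The lower bound holds for all randomized algorithms, already on quadratic games. In particular, the complexity of exact methods can be retained if and only if $\alpha=\mathcal O(1/\log\kappa)$. Without strong monotonicity, the optimal residual after $n$ queries is of order $n^{-(2/\pi)\arccos\alpha}$, up to logarithmic factors.

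## 1 Introduction

Adversarial training, policy evaluation and learning in games all lead to saddle-point problems $\min_X\max_Y\phi(X,Y)$. With $x=(X,Y)$ and $F=(\nabla_X\phi,-\nabla_Y\phi)$, the task is to
$$\text{find }x^*\in\mathbb R^d\text{ such that }F(x^*)=0. \tag{1}$$
The operator $F$ is monotone when $\phi$ is convex-concave. If it is $\mu$-strongly monotone and $L$-Lipschitz, the extragradient method reaches accuracy $\varepsilon$ with $\mathcal O(\kappa\log(1/\varepsilon))$ evaluations, where $\kappa=L/\mu$ [11, 17]. This is optimal [25].

In practice, a query at $x$ may return only a vector $g$ with
$$|g-F(x)|\le\alpha|F(x)|, \tag{2}$$
where $|\cdot|$ is the Euclidean norm. Errors of this form come from floating-point arithmetic, biased compression, truncated inner solvers and robust aggregation [8, 20]. They need not be centered, so averaging does not remove them.

In minimization, $-g$ is a descent direction whenever $\alpha<1$. Games offer no such protection. Take $F(x)=(\mu+it)x$ on $\mathbb C\simeq\mathbb R^2$, with $t>0$. The answer $g=(\mu-\alpha t+it)x$ satisfies (2), and $-g$ points away from the solution as soon as $\alpha t>\mu$. Vasin et al. [20] prove linear convergence for $\alpha$ of order $1/\kappa$ with gradient descent-ascent, and of order $1/\sqrt\kappa$ with extragradient. To our knowledge, no dimension-free guarantee is known for larger errors. This leaves two questions open: how large an error can be tolerated, and at what cost?

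We answer both. Throughout,
$$\gamma(\alpha)=\frac2\pi\arccos\alpha,\qquad p(\alpha)=\frac1{\gamma(\alpha)}.$$
Our contributions are the following.

- We give a method that solves every strongly monotone Lipschitz problem with $\mathcal O(\kappa^{p(\alpha)}\log(\kappa/\varepsilon))$ queries, for every $\alpha<1$ and against adversarial errors. It can be implemented with $\mathcal O(\log^2\kappa)$ momentum vectors.
- We prove that every randomized algorithm needs $\Omega(\kappa^{p(\alpha)}\log(1/\varepsilon))$ queries. The largest error that costs only a constant factor is therefore of order $1/\log\kappa$.
- For operators that are only monotone, we show that the optimal residual is of order $n^{-\gamma(\alpha)}$, up to logarithmic factors.

**Organization of the paper.** Section 2 describes the oracle model and earlier work. Section 3 presents the method and the assumptions. Section 4 states the upper and lower bounds, and Section 5 treats limited memory and stochastic oracles. The proofs are in the appendix.

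## 2 Setting and Related Works

**Oracle complexity.** An algorithm knows $\alpha,\mu,L$ and a starting point $x_0$. It chooses queries adaptively, possibly at random, and observes only answers satisfying (2). The answers may depend on the whole history. Write $R_0=|x_0-x^*|$. We denote by $N(\alpha,\kappa,\varepsilon)$ the least number of queries that guarantees an output $\hat x$ with $|\hat x-x^*|\le\varepsilon R_0$, with probability at least $1/2$. The guarantee must hold in every dimension, for every admissible operator and oracle.

**Relative errors in minimization.** Gradient descent under (2) is classical [6, 15]. Accelerated methods are studied in [12, 18, 20]. For smooth convex functions, [18] retains acceleration for $\alpha$ up to order $(\varepsilon/LR_0^2)^{1/4}$, where $\varepsilon$ is the error in function value. Vasin and Gasnikov [19] apply potential theory to lower bounds for gradient methods with this oracle.

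**Relative errors in games.** Zhang et al. [24] analyze game algorithms with integral quadratic constraints, including under multiplicative noise. The closest work to ours is [20]. Table 1 compares the guarantees.

*Table 1: Strongly monotone problems with relative error $\alpha$.*

| Method | Admissible error | Order of the number of queries |
|---|---|---|
| Gradient descent-ascent [20] | $\alpha\lesssim1/\kappa$ | $\kappa^2\log(1/\varepsilon)$ |
| Extragradient [20] | $\alpha\lesssim1/\sqrt\kappa$ | $\kappa\log(1/\varepsilon)$ |
| Theorem 4.1 | every $\alpha<1$ | $\kappa^{p(\alpha)}\log(\kappa/\varepsilon)$ |
| Lower bound, Theorem 4.3 | every $\alpha\in(0,1)$ | $\kappa^{p(\alpha)}\log(1/\varepsilon)$ |

**Techniques.** Using a fractional integrator to obtain a constant phase margin goes back to Bode [3], and our weights are its standard discretization [13]. We combine it with Popov's optimistic correction [16] and with anchoring [10, 22]. Lemma A.2(i) is a multiplier inequality of Zames–Falb type [23], a tool brought to optimization in [12]. Lemma A.2(iii) evaluates the operator at points that are never queried, as do the last-iterate analyses in [4, 9].

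The lower bound uses the reduction to polynomial approximation of [14], the complex-spectrum viewpoint of [1, 7], and the random embeddings of [5, 21].

## 3 Fractional Optimistic Method

### 3.1 Framework

The method takes a design level $\beta\in(0,1)$, which is an upper bound on $\alpha$, a step size $\eta>0$, and an integer $m\ge2$. Set
$$\gamma=\gamma(\beta),\qquad q=1-\frac1m,\qquad c_j=\frac{\gamma(\gamma+1)\cdots(\gamma+j-1)}{j!}.$$
The $c_j$ are the Taylor coefficients of $(1-z)^{-\gamma}$.

> **Algorithm 1.** Set $v_0=f_0=x_0$. For $t=0,1,\dots$:
>
> 1. Query $x_t$ and receive $g_t$.
> 2. Set $y_t=x_t$ (*moving anchor*) or $y_t=x_0$ (*fixed anchor*).
> 3. Set $v_{t+1}=qv_t+y_t/m$ and $f_{t+1}=qf_t+v_t/m$.
> 4. Set $x_{t+1}=f_{t+1}-\eta\big(qg_t+\sum_{j=1}^{t+1}c_jq^jg_{t+1-j}\big)$.

With a fixed anchor, the limiting case $\gamma=q=1$ is the optimistic gradient method.

A linear heuristic explains the choice of $\gamma$. A monotone operator can shift the phase of an oscillation by $\pi/2$, the oracle by $\arcsin\alpha$, and a fractional sum of order $\gamma$ by $\gamma\pi/2$. Stability requires a total of at most $\pi$, which gives $\gamma\le\gamma(\alpha)$.

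This heuristic fails to cover nonlinear operators and adversarial errors, because both can move energy between frequencies. Our proof sums the monotonicity inequalities between all pairs of iterates, with the weights of a fractional Laplacian of order $\gamma$. These weights cancel the modulus of the fractional sum exactly. What remains is an orthogonal map on trajectories, so the effect of the errors can be bounded by their total energy alone.

### 3.2 Assumptions

**H1.** $F$ has a zero $x^*$, and there is $\mu\ge0$ such that $\langle F(x)-F(x'),x-x'\rangle\ge\mu|x-x'|^2$ for all $x,x'$.

**H2.** $|F(x)-F(x')|\le L|x-x'|$ for all $x,x'$.

These assumptions cover smooth convex-concave games, smooth convex minimization, and fixed-point problems $F=I-T$ with $T$ nonexpansive. We do not assume that $F$ is differentiable.

**H3.** There is $\alpha\in[0,1)$ such that $|g_t-F(x_t)|\le\alpha|F(x_t)|$ for all $t$.

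The restriction $\alpha<1$ is necessary, since for $\alpha=1$ the oracle may always return zero.

In all results, Algorithm 1 uses
$$a=\frac{1-\beta}2,\qquad \tau=\Big(\frac a{1296}\Big)^2\Big(\frac a{12}\Big)^{3/\gamma},\qquad \eta=\frac\tau L. \tag{3}$$
The constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ depend only on a fixed upper bound $\bar\alpha<1$ for $\alpha$. In particular, they are uniform as $\alpha\to0$.

## 4 Convergence Results

### 4.1 Convergence under strong monotonicity

**Theorem 4.1.** *Assume H1–H3 with $\mu>0$. Run Algorithm 1 with a moving anchor, a level $\beta\ge\alpha$, and $m=\lceil(512\kappa/(a\tau))^{p(\beta)}\rceil$. Then, for all $n\ge0$,*
$$|x_n-x^*|\le m^2e^{-n/(2m)}R_0.$$

For $\beta=\alpha>0$, we have $m=\mathcal O(\kappa^{p(\alpha)})$. The bound concerns the last iterate and holds for every admissible sequence of errors.

### 4.2 Convergence without strong monotonicity

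When $\mu=0$, we measure accuracy by the residual $|F(x)|$, which the oracle reveals up to a constant factor.

**Theorem 4.2.** *Assume H1–H3 and let $n\ge20$. Run Algorithm 1 for $n$ queries with a fixed anchor, $\beta=\alpha+(1-\alpha)/\log n$, and $m=\lfloor n/(3\log n)\rfloor$. Let $\hat x$ be the queried point whose answer has the smallest norm. Then*
$$|F(\hat x)|=\mathcal O\Big(LR_0\,\frac{(\log n)^{\gamma(\alpha)+1/2}}{n^{\gamma(\alpha)}}\Big).$$

### 4.3 Matching lower bounds

The next result places no restriction on how queries are formed.

**Theorem 4.3.** *Let $\alpha\in(0,1)$, $0<\mu<L$ and $n\ge1$. Put $s=\big((\kappa^2-1)(1-\alpha^2)\big)^{-1/2}$. There is a dimension in which the following holds. For every randomized algorithm making $n$ queries, there are a quadratic game satisfying H1–H2 with $R_0=1$, and an oracle satisfying H3, such that with probability at least $9/10$,*
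$$|\hat x-x^*|\ge\frac{\sqrt{1-\alpha}}4\exp\big(-2ns^{p(\alpha)}\big).$$

**Corollary 4.4.** *Let $\alpha\in(0,1)$, $\kappa\ge2$ and $\varepsilon\le\min\{1/\kappa,(1-\alpha)/16\}$. Then*
$$N(\alpha,\kappa,\varepsilon)=\Theta\big(\kappa^{p(\alpha)}\log(1/\varepsilon)\big).$$
*The same holds for the subclass of saddle-point problems. For $\alpha\le1/2$, the complexity is $\mathcal O(\kappa\log(1/\varepsilon))$ if and only if $\alpha\log\kappa$ stays bounded.*

For example, the exponent is $3/2$ at $\alpha=1/2$ and $2$ at $\alpha=1/\sqrt2$. It diverges as $\alpha\to1$. In strongly convex minimization, by contrast, gradient descent has exponent one for every $\alpha<1$.

**Corollary 4.5.** *Let $\alpha\in(0,1)$. Every randomized algorithm making $n$ queries has $|F(\hat x)|=\Omega(LR_0n^{-\gamma(\alpha)})$, with probability at least $9/10$, for some convex-concave game satisfying H2 and some oracle satisfying H3.*

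Theorem 4.2 is thus optimal up to its logarithmic factor.

## 5 Applications

### 5.1 Implementation with few momentum vectors

Step 4 of Algorithm 1 involves all past answers. It can be compressed by approximating the weights with a sum of exponentials, a standard device [2].

**Proposition 5.1.** *There are $k=\mathcal O(\log^2m)$ nodes $s_i\in[0,1]$ and weights $\pi_i>0$ such that Theorem 4.1 holds, with $2m^2$ in place of $m^2$, when $c_j$ is replaced by $\sum_{i=1}^k\pi_is_i^j$.*

Step 4 then becomes
$$b^i_{t+1}=qs_i(b^i_t+g_t),\qquad x_{t+1}=f_{t+1}-\eta\Big(qg_t+\sum_{i=1}^k\pi_ib^i_{t+1}\Big),\qquad b_0^i=0.$$

### 5.2 Additive bias and stochastic oracles

**Corollary 5.2.** *Assume H1–H2 with $\mu>0$, and replace H3 by $|g_t-F(x_t)|\le\alpha|F(x_t)|+\Delta$. Use the parameters of Theorem 4.1 with $\beta>\alpha$. Among $x_0,\dots,x_n$, let $\hat x$ have the answer of smallest norm. Then*
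$$|F(\hat x)|\le\frac2{1-\alpha}\Big(\Delta+\max\Big\{\frac\Delta{\beta-\alpha},\,Lm^2e^{-n/(2m)}R_0\Big\}\Big).$$

Taking $\beta-\alpha$ of order $1/\log\kappa$ keeps $m=\mathcal O(\kappa^{p(\alpha)})$ and gives a limiting residual $\mathcal O(\Delta\log\kappa)$.

The corollary also covers biased stochastic estimators. Suppose that their bias is at most $\alpha|F(x)|+\Delta/2$ and their variance is at most $\sigma^2$. By Chebyshev's inequality and a union bound, independent batches of size $\lceil40(n+1)\sigma^2/\Delta^2\rceil$ satisfy the hypothesis with probability at least $9/10$. We do not claim that this batch size is optimal.

## 6 Discussion

A relative bias $\alpha$ changes the exponent of the condition number in strongly monotone problems from $1$ to exactly $\pi/(2\arccos\alpha)$. Nonlinear operators are no harder than quadratic games, and randomization does not improve the exponent.

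The bounds differ by a logarithmic factor when $\varepsilon>1/\kappa$, and by logarithmic factors when $\mu=0$. The constants in (3) were chosen for a short proof and are too conservative for practical use. Our lower bound uses the rotation present in games, so it does not determine the optimal exponent for the smaller class of convex minimization problems.

# Supplementary Material

## A Convergence Proofs

### A.1 Notation and technical lemmas

Algorithm 1 commutes with translations, so we take $x^*=0$. Let $\mathcal H$ be the Hilbert space of sequences $(v_t)_{t\in\mathbb Z}$ in $\mathbb R^d$ with
$$\|v\|^2=\sum_{t\in\mathbb Z}q^{-t}|v_t|^2<\infty.$$
We apply $F$ to sequences term by term. By H2, it maps $\mathcal H$ into itself.

Put $\hat v(\omega)=\sum_tq^{-t/2}v_te^{it\omega}$, and write $\int$ for the mean over $\omega\in[-\pi,\pi]$. Then $\|v\|^2=\int|\hat v|^2$. The shift $(Sv)_t=v_{t-1}$ multiplies $\hat v$ by its *symbol* $q^{-1/2}e^{i\omega}$, and $S^*=q^{-1}S^{-1}$. Define
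$$W=I-qS,\qquad D=W^*W,\qquad K=W^{-\gamma}-W=qS+\sum_{j\ge1}c_jq^jS^j.$$
We have $W^*=I-S^{-1}$, and $(Kg)_t$ depends only on the $g_s$ with $s<t$. If all sequences are set to zero at negative times, step 4 of the algorithm reads
$$x=f-\eta Kg. \tag{4}$$

Write the symbol of $W$ as $1-\sqrt q\,e^{i\omega}=\rho e^{i\psi}$ with $|\psi|<\pi/2$, and put $\chi=\cos\psi\in(0,1]$. The symbol of $D$ is $\rho^2$. We also use the norms
$$\|v\|_\chi^2=\int\chi|\hat v|^2,\qquad \|v\|_{1/\chi}^2=\int\chi^{-1}|\hat v|^2.$$

**Lemma A.1.** *At every frequency:*

*(i) $1/(2m)\le\rho\le2\chi\le2$ and $1/\chi\le2m\rho$;*

*(ii) $\cos(\gamma\psi)\ge\beta+(1-\beta)\chi$;*

*(iii) $\rho^{-\gamma}\cos(\gamma\psi)\ge1/2$;*

*(iv) the symbol of $K$ has modulus at most $6/\rho$.*

*Proof.* (i) We have $\rho\ge1-\sqrt q\ge1/(2m)$. Expanding $|1-\rho e^{i\psi}|^2=q$ gives $2\chi=\rho+1/(m\rho)$, which yields the other bounds.

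(ii) The function $\chi\mapsto\cos(\gamma\arccos\chi)$ equals $\beta$ at $0$ and $1$ at $1$. Its derivative is $\gamma\sin(\gamma\psi)/\sin\psi$. This increases with $\psi\in(0,\pi/2)$, because $\psi\cot\psi$ decreases. The function is therefore concave in $\chi$ and lies above its chord.

(iii) Concavity of $\log\cos$ gives $\cos(\gamma\psi)\ge\chi^\gamma$. By (i), $(\chi/\rho)^\gamma\ge1/2$.

(iv) The modulus is at most $\rho^{-\gamma}+\rho=(\rho^{1-\gamma}+\rho^2)/\rho\le6/\rho$. ∎

**Lemma A.2.** *Assume H1–H2. Let $x\in\mathcal H$ and $u=F(x)$. Then:*

*(i) $\langle u,D^\sigma x\rangle\ge\mu\langle x,D^\sigma x\rangle\ge0$ for all $\sigma\in(0,1]$;*

*(ii) $\|Wu\|\le L\|Wx\|$;*

*(iii) $\|Du\|^2\le32L\langle u,Dx\rangle+4L^2\|Dx\|^2$.*

*Proof.* (i) We have $D=(1+q)(I-P)$ with $P=(qS+S^{-1})/(1+q)$. The operator $P$ is a Markov kernel on $\mathbb Z$, reversible for the weights $q^{-t}$. Hence, for $k\ge1$, H1 gives
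$$\langle u,(I-P^k)x\rangle=\frac12\sum_{s,t}q^{-t}P^k(t,s)\langle u_t-u_s,x_t-x_s\rangle\ge\mu\langle x,(I-P^k)x\rangle.$$
The binomial series gives $(I-P)^\sigma=\sum_{k\ge1}w_k(I-P^k)$, where the numbers $w_k=(-1)^{k+1}\binom\sigma k$ are nonnegative and sum to one. The series converges in operator norm because $\|P\|\le1$. Summing proves (i).

(ii) The operator $W$ is normal and $(W^*u)_t=u_t-u_{t+1}$. Thus $\|Wu\|=\|W^*u\|\le L\|W^*x\|=L\|Wx\|$.

(iii) Let $h=1/(8L)$ and $\tilde x=x-hDu$, so that $\|F(\tilde x)-u\|\le hL\|Du\|$. Apply (i) to $\tilde x$ with $\sigma=1$, and use $\|D\|\le4$:
$$\begin{aligned}0\le\langle F(\tilde x),D\tilde x\rangle&\le\langle u,Dx\rangle-h\|Du\|^2+hL\|Du\|\big(\|Dx\|+4h\|Du\|\big)\\&\le\langle u,Dx\rangle-\frac h4\|Du\|^2+hL^2\|Dx\|^2.\end{aligned}$$
Multiplying by $4/h$ proves (iii). ∎

The next estimate is the main step.

**Proposition A.3.** *Assume H1–H2 and (3). Let $x,f,g\in\mathcal H$ satisfy (4), and let $u=F(x)$. If $\|g-u\|\le\alpha\|u\|$ with $\alpha\le\beta$, then*
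$$\frac{\mu}{\eta(2m)^\gamma}\|x\|^2+\frac{\beta-\alpha}2\|u\|^2\le\frac{2(2m)^{4-2\gamma}}{a\eta^2}\|Df\|^2. \tag{5}$$

*Proof.* Let $M=D^{\gamma/2}$ and $O=MW^{-\gamma}$. The symbol of $O$ is $e^{-i\gamma\psi}$, so $O$ preserves both $\|\cdot\|$ and $\|\cdot\|_\chi$. Set
$$e=g-u,\qquad r=\beta u+Oe,\qquad E^2=\|u\|_\chi^2+\|r\|^2,\qquad \Phi=\eta^{-1}\|Mf\|_{1/\chi}.$$
Since $g=u+O^{-1}(r-\beta u)$, we have
$$\|g\|_\chi\le2\|u\|_\chi+\|r\|\le3E. \tag{6}$$
By (4) and the Cauchy–Schwarz inequality,
$$\eta^{-1}\langle u,Mx\rangle\le E\Phi-\langle u,Og\rangle+\langle u,MWg\rangle. \tag{7}$$
We bound the last two terms in turn.

*The fractional term.* Lemma A.1(ii) gives $\langle u,Ou\rangle\ge\beta\|u\|^2+(1-\beta)\|u\|_\chi^2$. Expanding $\|r\|^2$ gives
$$\beta\|u\|^2+\langle u,Oe\rangle=\frac{\|r\|^2+\beta^2\|u\|^2-\|e\|^2}{2\beta}\ge\frac12\|r\|^2+\frac{\beta-\alpha}2\|u\|^2.$$
Since $a\le\min\{1/2,1-\beta\}$, it follows that
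$$\langle u,Og\rangle\ge aE^2+\frac{\beta-\alpha}2\|u\|^2. \tag{8}$$

*The optimistic term.* By Lemma A.1, the symbol of $DK$ has modulus at most $6\rho\le12\chi$. Also $\rho^{2-\gamma}\le4$. From (4) and (6),
$$\eta^{-1}\|Dx\|_{1/\chi}\le4\Phi+12\|g\|_\chi\le36(E+\Phi).$$
Insert this into Lemma A.2(iii), using $\langle u,Dx\rangle\le E\|Dx\|_{1/\chi}$ and $\|Dx\|\le\|Dx\|_{1/\chi}$. As $\eta L=\tau\le1/36$,
$$\|Du\|^2\le(32\cdot36\,\tau+4\cdot36^2\tau^2)(E+\Phi)^2\le36^2\tau(E+\Phi)^2. \tag{9}$$

Let $\rho_0=(a/12)^{1/\gamma}$. If $\rho\le\rho_0$, then $\rho^{1+\gamma}\le2\rho_0^\gamma\chi$. If $\rho>\rho_0$, then $\rho^{1+\gamma}\le2\rho\le3\rho_0^{-3/2}\rho^2\sqrt\chi$. Therefore
$$\langle u,MWg\rangle\le\int\rho^{1+\gamma}|\hat u||\hat g|\le2\rho_0^\gamma\|u\|_\chi\|g\|_\chi+3\rho_0^{-3/2}\|Du\|\,\|g\|_\chi.$$
By (3), $324\rho_0^{-3/2}\sqrt\tau=a/4$. Using (6) and (9), we obtain
$$\langle u,MWg\rangle\le\frac a2E^2+\frac a4E(E+\Phi). \tag{10}$$

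*Conclusion.* Combining (7), (8) and (10),
$$\eta^{-1}\langle u,Mx\rangle+\frac{\beta-\alpha}2\|u\|^2\le\Big(1+\frac a4\Big)E\Phi-\frac a4E^2\le\frac{2\Phi^2}a.$$
Lemmas A.2(i) and A.1(i) give $\langle u,Mx\rangle\ge\mu(2m)^{-\gamma}\|x\|^2$. Finally, by Lemma A.1(i),
$$\eta^2\Phi^2\le2m\int\rho^{2\gamma+1}|\hat f|^2\le(2m)^{4-2\gamma}\int\rho^4|\hat f|^2=(2m)^{4-2\gamma}\|Df\|^2.$$
This proves (5). ∎

Proposition A.3 requires sequences of finite norm. The next lemma provides them.

**Lemma A.4.** *Assume H1–H2 and (3). Let $f,e\in\mathcal H$ vanish at negative times. Define $x$ and $g$ recursively by (4) and $g=F(x)+e$, with zero values at negative times. Then $x,g\in\mathcal H$.*

*Proof.* Put $\tilde f=f-\eta Ke\in\mathcal H$ and fix $k\ge0$. Let $\bar u$ equal $F(x)$ up to time $k$ and zero afterwards. Let $\bar x=\tilde f-\eta K\bar u\in\mathcal H$.

For $t\le k$, we have $\bar x_t=x_t$, so $\bar u$ and $F(\bar x)$ agree up to time $k$. This has two consequences. First, $\langle\bar u,\bar x\rangle\ge0$ by H1. Second, $\langle\bar u,W\bar u\rangle=\langle\bar u,WF(\bar x)\rangle$. Lemmas A.1(iii), A.2(ii) and A.1(iv) now give
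$$\begin{aligned}\frac\eta2\|\bar u\|^2\le\eta\langle\bar u,W^{-\gamma}\bar u\rangle&\le\langle\bar u,\tilde f\rangle+\eta\langle\bar u,WF(\bar x)\rangle\\&\le\|\bar u\|\big(\|\tilde f\|+\tau\|W\bar x\|\big)\\&\le\|\bar u\|\big((1+2\tau)\|\tilde f\|+6\tau\eta\|\bar u\|\big).\end{aligned}$$
Since $6\tau<1/2$, the norm $\|\bar u\|$ is bounded independently of $k$. Hence $F(x)\in\mathcal H$, and then $g,x\in\mathcal H$. ∎

**Extending a finite run.** Consider the first $n$ queries of Algorithm 1. For $0\le t<n$, put $y'_t=y_t$ and $e'_t=g_t-F(x_t)$. Set both sequences to zero at all other times. Let $\iota$ be the sequence equal to $x_0$ at time $0$ and to zero elsewhere. Since $W^{-1}=\sum_{j\ge0}q^jS^j$ is bounded, the equations
$$Wv'=Sy'/m+\iota,\qquad Wf'=Sv'/m+\iota$$
define $v',f'\in\mathcal H$. These equations are step 3 of the algorithm, so $f'_t=f_t$ for $t\le n$.

We have $W^2f'=S^2y'/m^2+\iota-(q-1/m)S\iota$. The symbols of $D$ and $W^2$ have the same modulus, and $\|S^2\|=1/q\le2$. Thus
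$$\|Df'\|\le2m^{-2}\|y'\|+2R_0. \tag{11}$$
Lemma A.4, applied to $f'$ and $e'$, yields $x',g'\in\mathcal H$. By induction, $x'_t=x_t$ for $0\le t\le n$. Under H3, we have $|e'_t|\le\alpha|F(x'_t)|$ for every $t$. Hence (5) holds for $x'$, $f'$ and $u'=F(x')$.

### A.2 Proof of Theorem 4.1

By (5) and the choice of $m$,
$$\|x'\|^2\le\frac{32\kappa m^4}{a\tau m^\gamma}\|Df'\|^2\le\frac{m^4}{16}\|Df'\|^2. \tag{12}$$
With a moving anchor, $y'$ is a truncation of $x'$, so $\|y'\|\le\|x'\|<\infty$. Then (11) and (12) give
$$\|x'\|\le\tfrac12\|x'\|+\tfrac12m^2R_0.$$
Therefore $|x_n|\le q^{n/2}\|x'\|\le m^2e^{-n/(2m)}R_0$. ∎

### A.3 Proof of Theorem 4.2

With a fixed anchor, $\|y'\|^2\le mq^{-n}R_0^2$. Our choice of $m$ ensures $m\ge2$ and $n\ge3m\log m$, so $m^{-3/2}q^{-n/2}\ge1$. By (11), $\|Df'\|\le4R_0m^{-3/2}q^{-n/2}$. Then (5) gives
$$\|u'\|\le\frac{32R_0\,m^{1/2-\gamma}q^{-n/2}}{\eta\sqrt{a(\beta-\alpha)}}.$$
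Since $q^m\ge1/4$, we have $\sum_{t=n-m}^{n-1}q^{-t}\ge mq^{-n}/4$. Consequently,
$$\min_{0\le t<n}|F(x_t)|\le\frac{64LR_0}{\tau m^{\gamma(\beta)}\sqrt{a(\beta-\alpha)}}.$$
By H3, $|F(\hat x)|$ is at most $(1+\alpha)/(1-\alpha)$ times this minimum.

We have $\beta\le(1+\bar\alpha)/2$. Hence $a$ and $\tau$ are bounded below, and $\gamma(\alpha)-\gamma(\beta)=\mathcal O(1/\log n)$. It follows that $m^{-\gamma(\beta)}=\mathcal O((\log n/n)^{\gamma(\alpha)})$. Substituting $\beta-\alpha=(1-\alpha)/\log n$ completes the proof. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.3

Write $p=p(\alpha)$. By continuity, we can fix $\alpha'\in(0,\alpha)$ such that $p'=p(\alpha')$ satisfies $\frac32s^{p'}\le2s^p$. Set
$$\theta=\arcsin\alpha',\qquad \ell=\sqrt{L^2-\mu^2},\qquad r_0=\ell\sqrt{1-\alpha^2},$$
$$\Sigma=\{re^{i\varphi}:0\le r\le r_0,\ |\varphi|\le\theta\}.$$
Note that $s=\mu/r_0$ and $\pi/(2p')=\pi/2-\theta$.

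**Lemma B.1.** *Every complex polynomial $Q$ of degree at most $n$ satisfies*
$$|Q(-i\mu)|\le e^{2ns^p}\max_{\Sigma\cup-\Sigma}|Q|.$$

*Proof.* Normalize the maximum to one, so that $|Q|\le1$ on $[-r_0,r_0]$. Bernstein's inequality for polynomials bounded on an interval gives
$$|Q(r_0\zeta)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^n\qquad\text{for all }\zeta\in\mathbb C.$$
If $s\ge1$, this yields $\log|Q(-i\mu)|\le ns\le ns^p$.

Suppose $s<1$. The function $\zeta\mapsto\log|Q(-ir_0\zeta^{1/p'})|$ is subharmonic on the half-disc $\{|\zeta|<1,\ \operatorname{Re}\zeta>0\}$. It is at most zero on the diameter, which is mapped into $\Sigma\cup-\Sigma$. It is at most $n\log(1+\sqrt2)$ on the semicircle.

The function $\frac4\pi\operatorname{Re}\arctan\zeta$ is harmonic and nonnegative on the half-disc. It equals zero on the open diameter and one on the open semicircle. The maximum principle at $\zeta=s^{p'}$ gives
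$$\log|Q(-i\mu)|\le\tfrac4\pi\log(1+\sqrt2)\,ns^{p'}\le\tfrac32ns^{p'}\le2ns^p.\qquad∎$$

Put $\delta=\frac12\sqrt{1-\alpha}\,e^{-2ns^p}$.

**Lemma B.2.** *There are a finite-dimensional real Euclidean space $\mathsf E$, a vector $v\in\mathsf E$, and linear maps $\Lambda,C$ on $\mathsf E$, with $C$ symmetric, such that the following holds. Let $b=(\mu^2+\Lambda^2)v$ and*
$$\mathcal X_k=\operatorname{span}\{\Lambda^jb:0\le j<k,\ j\text{ even}\},\qquad \mathcal Y_k=\operatorname{span}\{\Lambda^jb:0\le j<k,\ j\text{ odd}\}.$$

*(i) Both maps have norm at most $\ell$, and $|(\Lambda-C)w|\le\alpha'|Cw|$ for all $w\in\mathsf E$.*

*(ii) The vector $x^\circ=(\mu v,\Lambda v)$ has norm one and is at distance at least $\delta$ from $\mathcal X_n\times\mathcal Y_n$.*

*Proof.* Let $A$ be an even and $B$ an odd real polynomial, both of degree less than $n$. Define
$$P_1=(\mu^2+\lambda^2)A-\mu,\qquad P_2=(\mu^2+\lambda^2)B-\lambda,\qquad \mathcal E_{A,B}(\lambda)=\frac{|P_1(\lambda)|^2+|P_2(\lambda)|^2}{\mu^2+|\lambda|^2}.$$
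Then $P_1+iP_2=(\mu+i\lambda)Q$, where $Q=(\mu-i\lambda)(A+iB)-1$. The polynomial $Q$ has degree at most $n$, and $Q(-i\mu)=-1$.

On $\Sigma\cup-\Sigma$, we have $|\operatorname{Im}\lambda|\le\alpha|\lambda|$, so $|\mu+i\lambda|^2\ge(1-\alpha)(\mu^2+|\lambda|^2)$. The function $\mathcal E_{A,B}$ is even. Hence, for $\lambda\in\Sigma$,
$$\mathcal E_{A,B}(\lambda)\ge\frac{1-\alpha}2\max\{|Q(\lambda)|^2,|Q(-\lambda)|^2\}.$$

Polynomials of degree at most $n$ that are bounded by one on $\Sigma\cup-\Sigma$ form an equicontinuous family on this set. A fine enough net $\lambda_1,\dots,\lambda_J\in\Sigma\setminus\{0\}$ therefore satisfies $\max_{j,\pm}|Q(\pm\lambda_j)|^2\ge\frac12\max_{\Sigma\cup-\Sigma}|Q|^2$ for all $Q$ of degree at most $n$. By Lemma B.1,
$$\max_j\mathcal E_{A,B}(\lambda_j)\ge\delta^2\qquad\text{for all }A,B.$$
Each $\mathcal E_{A,B}(\lambda_j)$ is convex and continuous in $(A,B)$. The minimax theorem on the compact simplex gives a probability vector $(w_j)$ such that
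$$\sum_jw_j\mathcal E_{A,B}(\lambda_j)\ge\delta^2\qquad\text{for all }A,B. \tag{13}$$

Take $\mathsf E=\mathbb C^J\simeq\mathbb R^{2J}$, and set
$$\Lambda=\operatorname{diag}(\lambda_j),\qquad C=\operatorname{diag}(t_j),\qquad t_j=\frac{|\lambda_j|}{\cos\arg\lambda_j},\qquad v_j=\sqrt{\frac{w_j}{\mu^2+|\lambda_j|^2}}.$$
Then $|\lambda_j|\le t_j\le\ell$ and $|\lambda_j-t_j|=t_j|\sin\arg\lambda_j|\le\alpha't_j$. This proves (i).

We have $|x^\circ|^2=\sum_jw_j=1$. Every point of $\mathcal X_n\times\mathcal Y_n$ has the form $(A(\Lambda)b,B(\Lambda)b)$, and its squared distance to $x^\circ$ is the left side of (13). This proves (ii). ∎

**The game.** By translation, take $x_0=0$. Let $U,V:\mathsf E\to\mathbb R^{d'}$ be independent, uniformly random linear isometries, where $d'$ is chosen below. Write $x^\circ=(X^\circ,Y^\circ)$ and define
$$\phi(X,Y)=\frac\mu2|X-UX^\circ|^2+\big\langle U^\top X-X^\circ,\,C(V^\top Y-Y^\circ)\big\rangle-\frac\mu2|Y-VY^\circ|^2.$$
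Its operator is $F(x)=(\mu I+T)(x-x^*)$, where $x^*=(UX^\circ,VY^\circ)$ and $T$ is skew-symmetric with norm at most $\ell$. Thus H1 and H2 hold, and $R_0=1$. Skew-symmetry also gives
$$|F(x)|^2=\mu^2|x-x^*|^2+|C(U^\top X-X^\circ)|^2+|C(V^\top Y-Y^\circ)|^2.$$
Replace $C$ by $\Lambda$ in both components of $F$. Since $\mu X^\circ+\Lambda Y^\circ=b$ and $\mu Y^\circ=\Lambda X^\circ$, the resulting map is
$$G(X,Y)=\big(\mu X+U(\Lambda V^\top Y-b),\ \mu Y-V\Lambda U^\top X\big).$$
By Lemma B.2(i), $|G(x)-F(x)|\le\alpha'|F(x)|$ for all $x$.

**The oracle.** Let $\Pi_k$ and $\Pi'_k$ be the orthogonal projections onto $\mathcal X_k$ and $\mathcal Y_k$. Define
$$G_k(X,Y)=\big(\mu X+U(\Lambda\Pi'_kV^\top Y-b),\ \mu Y-V\Lambda\Pi_kU^\top X\big).$$
At query number $k=0,\dots,n-1$, the oracle returns $G_k(x)$ if this answer satisfies (2), and $F(x)$ otherwise. It satisfies H3 by construction.

**An auxiliary run.** Run the algorithm with the answers $G_k$, whether or not they satisfy (2). Denote its queries by $z_0,\dots,z_{n-1}$ and its output by $z_n$, with $z_k=(X_k,Y_k)$.

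We have $b\in\mathcal X_{k+1}$, $\Lambda\mathcal Y_k\subset\mathcal X_{k+1}$ and $\Lambda\mathcal X_k\subset\mathcal Y_{k+1}$. So $G_k$ depends on $U,V$ only through their restrictions to $\mathcal X_{k+1}$ and $\mathcal Y_{k+1}$. By induction, $z_k$ is a function of the algorithm's seed, $U|_{\mathcal X_k}$ and $V|_{\mathcal Y_k}$.

Condition on these three objects. For a unit vector $w\perp\mathcal X_k$, the image $Uw$ is uniform on the unit sphere of a subspace of dimension at least $d'-2J$. Hence the conditional mean of $|(I-\Pi_k)U^\top X_k|^2$ is at most $2J|X_k|^2/(d'-2J)$. The same holds for $Y_k$.

Set $\zeta=\delta(\alpha-\alpha')/(4\kappa)$ and take $d'\ge2J+40J(n+1)/\zeta^2$. By Markov's inequality and a union bound, with probability at least $9/10$,
$$|(I-\Pi_k)U^\top X_k|\le\zeta|X_k|,\qquad |(I-\Pi'_k)V^\top Y_k|\le\zeta|Y_k|\qquad\text{for all }k\le n. \tag{14}$$

**Conclusion.** On the event (14), Lemma B.2(ii) gives
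$$|z_k-x^*|\ge|(U^\top X_k,V^\top Y_k)-x^\circ|\ge\delta-\zeta|z_k|\ge\delta-\zeta-\zeta|z_k-x^*|.$$
Since $\zeta\le\delta/4\le1/8$, we obtain $|z_k-x^*|\ge\delta/2$ for all $k\le n$. It follows that
$$|z_k|\le1+|z_k-x^*|\le\frac3\delta|z_k-x^*|\le\frac3{\delta\mu}|F(z_k)|.$$
Using (14) again,
$$|G_k(z_k)-G(z_k)|\le L\zeta|z_k|\le(\alpha-\alpha')|F(z_k)|.$$
Thus every auxiliary answer satisfies (2), and the real run coincides with the auxiliary run. Its output is at distance at least $\delta/2$ from $x^*$.

This happens with probability at least $9/10$ over $U$, $V$ and the seed. By averaging, some fixed $U,V$ give the same probability over the seed alone. ∎

### B.2 Proof of Corollary 4.4

Theorem 4.1 with $\beta=\alpha$ gives $N\le\lceil2m\log(m^2/\varepsilon)\rceil$, with $m=\mathcal O(\kappa^{p(\alpha)})$. As $\varepsilon\le1/\kappa\le1/2$, we have $\log m=\mathcal O(\log(1/\varepsilon))$. This proves the upper bound.

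Theorem 4.3 gives
$$N\ge\frac12s^{-p(\alpha)}\log\frac{\sqrt{1-\alpha}}{4\varepsilon}.$$
For $\kappa\ge2$, we have $1/s\ge\frac{\sqrt3}2\kappa\sqrt{1-\alpha^2}$. For $\varepsilon\le(1-\alpha)/16$, the logarithm is at least $\frac12\log(1/\varepsilon)$. This proves the lower bound, and the hard instances are saddle-point problems.

Finally, for $\alpha\le1/2$, the quantity $p(\alpha)-1=\arcsin\alpha/\arccos\alpha$ lies between $2\alpha/\pi$ and $\alpha$. So $\kappa^{p(\alpha)-1}$ is bounded exactly when $\alpha\log\kappa$ is. ∎

### B.3 Proof of Corollary 4.5

Apply Theorem 4.3 with $\kappa=2n^{\gamma(\alpha)}$. Then $ns^{p(\alpha)}=\mathcal O(1)$, so
$$|F(\hat x)|\ge\mu|\hat x-x^*|=\Omega(LR_0n^{-\gamma(\alpha)}).\qquad∎$$

## C Proofs for the Applications

### C.1 Proof of Proposition 5.1

Let $\nu$ be the Beta$(\gamma,1-\gamma)$ distribution, whose $j$-th moment is $c_j$. Split $[0,1]$ at the points $1-2^{-l}$ for $1\le l\le\lceil\log_2(2m)\rceil$. On each piece, replace $\nu$ by its Gauss quadrature rule with $J=\lceil\frac32\log_2(2m)\rceil$ nodes. This rule has positive weights, has its nodes in the piece, and is exact up to degree $2J-1$. We obtain a probability measure $\tilde\nu=\sum_i\pi_i\delta_{s_i}$ with $\mathcal O(\log^2m)$ atoms.

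Let $|z|=\sqrt q$, and let $s_0$ be the midpoint of a piece. Then $|1-s_0z|\ge\max\{1-s_0,1/(2m)\}$, which is at least the length of the piece. So the Taylor series of $s\mapsto(1-sz)^{-1}$ at $s_0$ has first term at most $2m$ in modulus, and ratio at most $1/2$ on the piece. Its remainder after degree $2J-1$ is at most $4m\,4^{-J}$. Hence
$$\Big|\int_0^1\frac{(\tilde\nu-\nu)(\mathrm ds)}{1-sz}\Big|\le8m\,4^{-J}\le m^{-2}.$$
The modified operator $\tilde K$ therefore satisfies $\|\tilde K-K\|\le m^{-2}$. Like $K$, it involves only strictly earlier times.

In the extension of a finite run, replace $f'$ by $f''=f'-\eta(\tilde K-K)g^\circ$, where $g^\circ$ is $g$ restricted to $0\le t<n$. The extension then agrees with the modified algorithm up to time $n$. Since $\|g^\circ\|\le2L\|y'\|$ and $8\tau\le1$, (11) becomes
$$\|Df''\|\le3m^{-2}\|y'\|+2R_0.$$
By (12), $\|x'\|\le\frac34\|x'\|+\frac12m^2R_0$. Thus $\|x'\|\le2m^2R_0$, and we conclude as in Section A.2. ∎

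### C.2 Proof of Corollary 5.2

If $|F(x_t)|\ge\Delta/(\beta-\alpha)$ for all $t\le n$, then all answers up to time $n$ have relative error at most $\beta$. Theorem 4.1 then bounds $|F(x_n)|$ by $Lm^2e^{-n/(2m)}R_0$. In either case, some $t\le n$ satisfies
$$|F(x_t)|\le\max\Big\{\frac\Delta{\beta-\alpha},\,Lm^2e^{-n/(2m)}R_0\Big\}.$$
By the definition of $\hat x$,
$$(1-\alpha)|F(\hat x)|-\Delta\le|g_t|\le2|F(x_t)|+\Delta.$$
Rearranging gives the result. ∎
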